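\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\title{\bf A short proof of asymptotic normality for a test in
ultrahigh-dimensional partially linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Sun, Yang and Guo (2023) test the linear part of an
ultrahigh-dimensional partially linear model with a quadratic form in
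sample-split residuals. They show that it is asymptotically normal under a
trace condition, fourth-moment conditions, and conditions on the error and
bias of the nuisance estimator. We give a short proof under their
assumptions, for both the null hypothesis and their local alternatives. It
consists of two calculations. Deleting one observation gives an approximate
differential equation for the characteristic function of the statistic built
from the true errors. One variance bound then accounts for the nuisance
estimator and the signal together. No central limit theorem is quoted, and
no martingale, Gaussian comparison or truncation is needed.
\end{abstract}

\section{Introduction}

Consider a real response $Y$ and covariate vectors $X\in\R^{p_1}$ and
$Z\in\R^{p_2}$ that follow the partially linear model
\begin{equation}\label{model}
Y=X^\top\beta+g(Z)+\epsilon .
\end{equation}
The function $g$ is unknown. The error $\epsilon$ has mean zero and variance
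$\sigma^2$ and is independent of $X$, although it may depend on $Z$. The
hypotheses of interest are
\[
\mathbb H_0:\beta=0\qquad\text{and}\qquad\mathbb H_1:\beta\neq0,
\]
and both dimensions may be far larger than the sample size.

Quadratic-form tests for high-dimensional coefficients were developed by
\citet{zhong} and \citet{guo}, and were extended to high-dimensional nuisance
parameters by \citet{chenli} and \citet{yang}. For model \eqref{model},
\citet{shi} fit $g$ by a machine learning method on one half of the data and
compute the quadratic form on the other half. Their main result, Theorem 2.1,
is the asymptotic normality of this statistic under $\mathbb H_0$. Their
Theorem 2.2 extends it to local alternatives. As their main text explains,
normality is obtained from the martingale central limit theorem.

If $g$ is known and $\beta=0$, the statistic is a degenerate $U$-statistic,
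for which there are several routes to normality. \citet{hall} and
\citet{dejong} use martingales. \citet[Corollary 2.6]{xu} compare the
statistic with a Gaussian quadratic form, to which they apply Lindeberg's
theorem. \citet{dp17,dp19} use exchangeable pairs, and \citet{liu} uses Stein
couplings to cover dependent data. Quoting such a result moves the main
difficulty into its proof.

Here we prove the theorems of \citet{shi} directly, with no added assumption.
The first step uses symmetry: the derivative of the characteristic function
can be computed from the terms that contain the last observation. Normality
then follows from the concentration of a single conditional variance. The
second step treats the difference between the actual and the ideal statistic
as one $U$-statistic, so the cross terms among noise, estimation error and
signal need no separate analysis. Beyond elementary inequalities and
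Slutsky's lemma, we use only L\'evy's continuity theorem, in the form that
$\E e^{\ii tW_n}\to e^{-t^2/2}$ for all real $t$ implies $W_n\dto N(0,1)$.

The tools are not new. The differential equation is the method of
\citet{tikh}, a characteristic-function form of the idea of \citet{stein}.
Deleting the terms that contain one variable is the coupling for quadratic
forms in \citet{cr}. That paper and \citet{liu} are the closest precedents we
know for the first step. The variance formula in the second step is due to
\citet{hoeffding}, and conditioning on the training half is standard
\citep{dml}. Our contribution is the short complete argument obtained by
combining them.

Section~\ref{sec:main} states the theorems and Section~\ref{sec:oracle} the
two lemmas behind them. Section~\ref{sec:disc} compares the argument with
earlier ones. The Appendix contains all proofs, and that of the main theorem
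is complete at the end of Section~\ref{app:null}.

\medskip
\noindent{\bf Notations.}
We write $\|u\|$ for the Euclidean norm of a vector, $\|U\|_q$ for the $L^q$
norm of a random variable, and $\ii=\sqrt{-1}$. The dimensions and the law of
the data may depend on $n\ge2$, and limits are taken as $n\to\infty$. The
positive constants $c,C$ in the assumptions do not depend on $n$. The letter
$K$ denotes a constant that depends only on $c,C$ and may change from line
to line.

\section{The quadratic-form statistic and its limits}\label{sec:main}

Take $2n$ independent copies $O_i=(X_i,Z_i,Y_i)$ of $(X,Z,Y)$. Split them,
independently of their values, into halves $\cD_1$ and $\cD_2$ of size $n$.
For $k\in\{1,2\}$, let $\hat g_k$ be any estimator of $g$ computed from
$\cD_k$. The statistic of \citet{shi} is
\[
T_{nk}=\frac1n\sum_{i\ne j,\ i,j\in\cD_{3-k}}
\{Y_i-\hat g_k(Z_i)\}\{Y_j-\hat g_k(Z_j)\}X_i^\top X_j .
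\]
We write $\E_k$ for expectation given $\cD_k$ and any independent
randomization used in fitting $\hat g_k$.

\subsection{Limit under the null hypothesis}

With $(X,Z)$ denoting a fresh observation, put
\[
\Sigma=\E(XX^\top)\neq0,\qquad \Lambda=2\sigma^4\tr(\Sigma^2),\qquad
\mu_k=\E_k[\{g(Z)-\hat g_k(Z)\}X].
\]

\begin{assumption}\label{a1}
$\tr(\Sigma^4)=o(\tr^2(\Sigma^2))$.
\end{assumption}

\begin{assumption}\label{a2}
$\E[(X^\top A_1X)(X^\top A_2X)]\le C\tr(A_1\Sigma)\tr(A_2\Sigma)$ for all
positive semidefinite matrices $A_1,A_2$.
\end{assumption}

\begin{assumption}\label{a3}
$n\|\mu_k\|^2=o_p(\sqrt\Lambda)$.
\end{assumption}

\begin{assumption}\label{a4}
$\E\epsilon^2>c$ and $\E\epsilon^4<C$.
\end{assumption}

\begin{assumption}\label{a5}
$\E_k[\{g(Z)-\hat g_k(Z)\}^4]=o_p(1)$.
\end{assumption}

These are Assumptions 2.1--2.5 of \citet{shi}, less their condition
$\tr(\Sigma^2)\to\infty$, which we do not need. The vector $X$ need not be
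centered.

\begin{remark}
The vector $\mu_k$ is a function of the fitted $\hat g_k$, as in Remark 2.1
of \citet{shi}, and so it is random. We require the conditions on $\hat g_k$
only in probability, which includes the case where they hold almost surely.
By Markov's inequality, Assumption~\ref{a5} also follows if the unconditional
fourth moment tends to zero.
\end{remark}

\begin{theorem}[\citealp{shi}, Theorem 2.1]\label{thm1}
Suppose that $\beta=0$ and that Assumptions \ref{a1}--\ref{a5} are satisfied.
Then $T_{nk}/\sqrt\Lambda\dto N(0,1)$.
\end{theorem}

To use both halves of the data, \citet{shi} add the two statistics. Our proof
approximates each of them by a function of its own evaluation half, which
gives the asymptotic independence that this requires.

\begin{corollary}\label{cor}
If the conditions of Theorem~\ref{thm1} hold for both $k=1$ and $k=2$, then
$(T_{n1},T_{n2})/\sqrt\Lambda\dto N(0,I_2)$. In particular,
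$(T_{n1}+T_{n2})/\sqrt{2\Lambda}\dto N(0,1)$.
\end{corollary}

By Slutsky's lemma, $\Lambda$ may be replaced in both statements by any
ratio-consistent estimator.

\subsection{Limits under alternatives}

The local alternatives of \citet{shi} are the sequences $\beta$ for which
\begin{equation}\label{local}
\beta^\top\Sigma\beta=o(1),\qquad
n^2\|\mu_k\|^2\,\beta^\top\Sigma^2\beta=o_p(\Lambda),\qquad
n\beta^\top\Sigma^3\beta=o(\Lambda).
\end{equation}

\begin{theorem}[\citealp{shi}, Theorem 2.2]\label{thm2}
Under Assumptions \ref{a1}--\ref{a5} and \eqref{local},
\[
\frac{T_{nk}-n\beta^\top\Sigma^2\beta}{\sqrt\Lambda}\dto N(0,1).
\]
\end{theorem}

The same argument gives their result on strong alternatives, where $\hat g_k$
need not be consistent.

\begin{theorem}[\citealp{shi}, Theorem 2.3]\label{thm3}
Suppose that Assumptions \ref{a2} and \ref{a4} are satisfied, that
$\E_k[\{g(Z)-\hat g_k(Z)\}^4]=O_p(1)$, and that $\beta^\top\Sigma\beta=O(1)$.
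If $n\|\Sigma\beta+\mu_k\|^2/\sqrt\Lambda\to\infty$ in probability, then
$T_{nk}/\sqrt\Lambda\to\infty$ in probability.
\end{theorem}

\section{The oracle statistic and its properties}\label{sec:oracle}

Replacing the residuals in $T_{nk}$ by the true errors gives the oracle
statistic
\[
T^\circ_{nk}=\frac1n\sum_{i\ne j,\ i,j\in\cD_{3-k}}
\epsilon_i\epsilon_jX_i^\top X_j .
\]
Its terms with $i<j$ are centered and orthogonal, so
$W=\sqrt{n/(n-1)}\;T^\circ_{nk}/\sqrt\Lambda$ has mean zero and variance one.

\begin{lemma}\label{lem1}
Under Assumptions \ref{a2} and \ref{a4}, for every real $t$,
\[
\bigl|\E e^{\ii tW}-e^{-t^2/2}\bigr|
\le t^2\,\frac{\sqrt{\tr(\Sigma^4)}}{\tr(\Sigma^2)}
+K\,\frac{t^2+|t|^3}{\sqrt n}.
\]
\end{lemma}

A residual differs from the true error by $r=X^\top\beta+g(Z)-\hat g_k(Z)$.
The next lemma shows that only two features of $r$ matter, namely
\[
m=\E_k(rX)=\Sigma\beta+\mu_k
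\qquad\text{and}\qquad \rho=(\E_kr^4)^{1/4}.
\]

\begin{lemma}\label{lem2}
Under Assumptions \ref{a2} and \ref{a4}, for every $\beta$ and whenever
$\rho<\infty$,
\[
\E_k\Bigl[\bigl\{T_{nk}-T^\circ_{nk}-(n-1)\|m\|^2\bigr\}^2\Bigr]
\le K(1+\rho)^2\bigl(\rho^2\Lambda+n\,m^\top\Sigma m\bigr).
\]
\end{lemma}

\section{Discussion and conclusions}\label{sec:disc}

The normal limit implied by Lemma~\ref{lem1} is known. It follows, for
example, from \citet{hall} or \citet{xu}. The saving is in what a complete
proof must contain. A martingale proof controls a sum of conditional variances
over nested samples, checks a Lindeberg condition, and then needs the
martingale central limit theorem. A comparison proof introduces Gaussian
vectors, bounds the cost of substituting them, and then needs a limit theorem
for the Gaussian quadratic form. The proofs by exchangeable pairs or Stein
couplings rest on an abstract approximation theorem and on bounds for the
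solution of Stein's equation. The proof of Lemma~\ref{lem1} needs one
conditional variance, one Taylor expansion and an integrating factor.

Those methods reach further, to observations that are dependent or not
identically distributed, or to non-normal limits. That generality is not
needed for $T_{nk}$. Once the oracle statistic is understood,
Lemma~\ref{lem2} handles the null hypothesis and both kinds of alternatives.
We have not considered the power-enhanced tests in Section 3 of \citet{shi},
which rest on separate tail bounds.

\appendix
\section{Proofs}

Fix $k$ and label the observations in $\cD_{3-k}$ by $1,\dots,n$. Put
$\tau=\{\tr(\Sigma^2)\}^{1/4}$. Divide $X$ by $\tau$, divide
$Y,g,\hat g_k,\epsilon$ by $\sigma$, and multiply $\beta$ by $\tau/\sigma$.
Since $c<\sigma^2<\sqrt C$, this preserves all hypotheses and conclusions, up
to the values of the constants. We may therefore assume that
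\[
\sigma=1,\qquad\tr(\Sigma^2)=1,\qquad\Lambda=2 .
\]
In particular, the eigenvalues of $\Sigma$ lie in $[0,1]$. For every
$u\in\R^{p_1}$,
\begin{equation}\label{mom}
\E(u^\top X)^4\le K(u^\top\Sigma u)^2,\qquad
\E(X^\top\Sigma X)^2\le K,\qquad
\E(X_1^\top X_2)^4\le K .
\end{equation}
The first two bounds are Assumption~\ref{a2} with $A_1=A_2=uu^\top$ and with
$A_1=A_2=\Sigma$. The third follows from them by conditioning on $X_2$.

\subsection{Proof of Lemma \ref{lem1}}

The vectors $\xi_j=\epsilon_jX_j$ are i.i.d.\ with mean zero and covariance
$\Sigma$, and $W=\sum_{j\ne l}\xi_j^\top\xi_l/\sqrt{2n(n-1)}$. Put
\[
S=\frac1{\sqrt{n-1}}\sum_{j<n}\xi_j,\qquad
D=\sqrt{\frac2n}\;\xi_n^\top S,\qquad V=S^\top\Sigma S .
\]
Then $D$ is the sum of the terms of $W$ that contain $\xi_n$. Hence $W-D$ is
measurable with respect to the $\sigma$-field $\cF$ generated by
$\xi_1,\dots,\xi_{n-1}$. By \eqref{mom} and the independence of $\epsilon$
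and $X$,
\begin{equation}\label{cond}
\E(D\mid\cF)=0,\qquad \E(D^2\mid\cF)=\frac{2V}n,\qquad
\E(D^4\mid\cF)\le\frac{KV^2}{n^2}.
\end{equation}

The summands in
\[
V-1=\frac1{n-1}\sum_{j<n}(\xi_j^\top\Sigma\xi_j-1)
+\frac2{n-1}\sum_{j<l<n}\xi_j^\top\Sigma\xi_l
\]
are orthogonal: they have distinct index sets, and each integrates to zero in
each of its variables. Since $\E(\xi_1^\top\Sigma\xi_1)^2\le K$ and
$\E(\xi_1^\top\Sigma\xi_2)^2=\tr(\Sigma^4)$, we get
\begin{equation}\label{V}
\E(V-1)^2\le K/n+2\tr(\Sigma^4).
\end{equation}
Thus $\E V^2\le K$, and \eqref{cond} gives $\|D\|_4\le K/\sqrt n$.

Let $\varphi(t)=\E e^{\ii tW}$. By symmetry, the $n(n-1)$ terms of $W$
contribute equally to $\varphi'(t)=\ii\,\E(We^{\ii tW})$, and $D$ consists of
$2(n-1)$ of them. So $\varphi'(t)=\frac{\ii n}2\E(De^{\ii tW})$, and
\[
\varphi'(t)+t\varphi(t)
=\E\Bigl[e^{\ii t(W-D)}\Bigl(\frac{\ii n}2D+t\Bigr)e^{\ii tD}\Bigr].
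\]
The inequalities $|e^{\ii x}-1-\ii x|\le x^2/2$ and $|e^{\ii x}-1|\le|x|$ give
\[
\Bigl(\frac{\ii n}2D+t\Bigr)e^{\ii tD}
=\frac{\ii n}2D-\frac{nt}2D^2+t+R,\qquad
|R|\le t^2\Bigl(\frac n4|D|^3+|D|\Bigr).
\]
By \eqref{cond}, the sum of the first three terms on the right has
conditional mean $t(1-V)$ given $\cF$. The bound on $\|D\|_4$ gives
$\E|R|\le Kt^2/\sqrt n$. As $e^{\ii t(W-D)}$ is $\cF$-measurable and has
modulus one,
\begin{equation}\label{ode}
|\varphi'(t)+t\varphi(t)|\le|t|\,\E|V-1|+Kt^2/\sqrt n .
\end{equation}
Finally, since $\varphi(0)=1$,
\[
\varphi(t)-e^{-t^2/2}
=\int_0^te^{(s^2-t^2)/2}\{\varphi'(s)+s\varphi(s)\}\,ds .
\]
The exponential factor is at most one, so \eqref{V} and \eqref{ode} prove the
lemma.\qed

\subsection{Proof of Lemma \ref{lem2}}

All expectations and $L^q$ norms in this proof are taken under $\E_k$, so
$\hat g_k$ is fixed and $O_1,\dots,O_n$ are i.i.d. Write
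$\eta_i=\epsilon_i+r_i$ for the residuals. Then
\[
T_{nk}-T^\circ_{nk}=\frac2n\sum_{i<j}H_{ij},\qquad
H_{ij}=(\eta_i\eta_j-\epsilon_i\epsilon_j)X_i^\top X_j .
\]
Since $\E(\epsilon X)=0$ and $\E(\eta X)=m$,
\[
h:=\E(H_{12}\mid O_1)=\eta_1X_1^\top m,\qquad \E H_{12}=\|m\|^2 .
\]
Hence $T_{nk}-T^\circ_{nk}$ has mean $(n-1)\|m\|^2$, and it remains to bound
its variance.

We have $\eta_1\eta_2-\epsilon_1\epsilon_2=r_1\eta_2+\epsilon_1r_2$, and the
two factors in each product are independent. The Cauchy--Schwarz inequality
and \eqref{mom} therefore give
\begin{align*}
\|H_{12}\|_2&\le\|r_1\eta_2+\epsilon_1r_2\|_4\,\|X_1^\top X_2\|_4
\le K(1+\rho)\rho,\\
\|h\|_2&\le\|\eta_1\|_4\,\|X_1^\top m\|_4
\le K(1+\rho)(m^\top\Sigma m)^{1/2}.
\end{align*}
Two terms $H_{ij}$ are independent if they share no index, and have
covariance $\Var(h)$ if they share exactly one. Consequently
\[
\Var(T_{nk}-T^\circ_{nk})
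=\frac4{n^2}\binom n2\bigl\{\Var(H_{12})+2(n-2)\Var(h)\bigr\}
\le2\|H_{12}\|_2^2+4n\|h\|_2^2 ,
\]
which proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm1} and Corollary \ref{cor}}
\label{app:null}

Lemma~\ref{lem1}, Assumption~\ref{a1} and L\'evy's continuity theorem give
$W\dto N(0,1)$, and hence $T^\circ_{nk}/\sqrt\Lambda\dto N(0,1)$. Whenever
$\rho=O_p(1)$, Lemma~\ref{lem2} and the conditional Chebyshev inequality give
\begin{equation}\label{expand}
T_{nk}=T^\circ_{nk}+(n-1)\|m\|^2
+O_p\bigl(\rho+\sqrt{n\,m^\top\Sigma m}\,\bigr).
\end{equation}
If $\beta=0$, then $\rho=o_p(1)$ by Assumption~\ref{a5}, and
$n\,m^\top\Sigma m\le n\|m\|^2=o_p(1)$ by Assumption~\ref{a3}. Thus
$T_{nk}=T^\circ_{nk}+o_p(1)$, which proves the theorem. The corollary follows
because $T^\circ_{n1}$ and $T^\circ_{n2}$ are computed from disjoint halves
of the sample and so are independent.\qed

\subsection{Proof of Theorems \ref{thm2} and \ref{thm3}}

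By \eqref{mom},
\[
\rho\le\bigl(\E_k[\{g(Z)-\hat g_k(Z)\}^4]\bigr)^{1/4}
+K(\beta^\top\Sigma\beta)^{1/2}.
\]
Under the conditions of Theorem~\ref{thm2} this is $o_p(1)$. Since
$m=\Sigma\beta+\mu_k$ and $\beta^\top\Sigma^2\beta\le\beta^\top\Sigma\beta$,
Assumption~\ref{a3} and \eqref{local} also give
\begin{align*}
n\,m^\top\Sigma m&\le2n\beta^\top\Sigma^3\beta+2n\|\mu_k\|^2=o_p(1),\\
\bigl|(n-1)\|m\|^2-n\beta^\top\Sigma^2\beta\bigr|
&\le\beta^\top\Sigma\beta+2n\|\Sigma\beta\|\,\|\mu_k\|+n\|\mu_k\|^2=o_p(1).
\end{align*}
So \eqref{expand} becomes
$T_{nk}-n\beta^\top\Sigma^2\beta=T^\circ_{nk}+o_p(1)$, which proves
Theorem~\ref{thm2}.

Under the conditions of Theorem~\ref{thm3}, $\rho=O_p(1)$ and
$a_n:=n\|m\|^2\to\infty$ in probability. Also $T^\circ_{nk}=O_p(1)$, because
$\E W^2=1$. The expansion \eqref{expand} does not use Assumption~\ref{a1},
and it gives $T_{nk}=(1-1/n)a_n+O_p(1+\sqrt{a_n})$. This tends to infinity in
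probability.\qed

\end{document}
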